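# Beyond M-Stationarity: Multiplier Rules for Cone-Reducible Equilibrium Constraints with Pseudo-Jacobian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a locally Lipschitz function subject to $F(x)\in\Lambda$, where $F$ is continuous and is approximated to first order, at the minimizer only, by a convex set of matrices. Under an error bound we prove a multiplier rule in which the multipliers are not convexified. The rule is exact if the set of matrices is bounded and asymptotic otherwise. When $\Lambda$ is the graph of the normal cone mapping of a $C^2$-cone reducible convex set, the multiplier lies in an explicit subcone of the limiting normal cone. This subcone is proper unless the critical cone is a subspace, so M-stationarity is improved even for smooth data. For semidefinite complementarity constraints, the condition on the biactive block is $\alpha\preceq0$, $\alpha\beta\alpha\succeq0$. If the critical cone is semialgebraic, the subcone cannot be replaced by any proper closed subset. For a general semialgebraic $\Lambda$, even the rule with the limiting normal cone can fail in our class of data.

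**Keywords** Pseudo-Jacobian · Error bound · Equilibrium constraint · M-stationarity · Necessary optimality condition

**Mathematics Subject Classification** 90C46 · 49J52 · 90C33

## 1 Introduction

In [1] and its correction [2], Alavi Hejazi and Movahedian study the general optimization problem

$$\min f(x)\quad\text{subject to}\quad F(x)\in\Lambda, \tag{GOP}$$

where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $F:\mathbb R^n\to\mathbb R^m$ is continuous and $\Lambda$ is closed. Under an Abadie-type constraint qualification (ACQ), [2, Theorem 2.3] places zero in the closed convex hull of a set of generalized Lagrangian gradients. By [2, Theorem 2.1], ACQ follows from the error bound constraint qualification (EBCQ) if $F$ is calm and $d_\Lambda$ is directionally differentiable.

Because of the convex hull, such a rule cannot impose a nonconvex restriction on the multiplier. This matters most for equilibrium constraints, where $\Lambda$ is the graph of the normal cone mapping of a convex set $\Gamma$. For smooth data, the standard condition under EBCQ is M-stationarity, which asks for a multiplier in the limiting normal cone [3]. It was worked out for the semidefinite cone in [4] and for the second-order cone in [5]. We ask whether a condition of this strength holds for the nonsmooth data of [1], and how small the cone of multipliers can be. Our results are as follows.

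- Theorem 3.1 gives a rule without convexification under EBCQ. The multiplier lies in any closed cone that contains the values of a continuous residual map. Neither assumption added in [2] is needed.
- Theorem 4.1, the main result, treats every $C^2$-cone reducible $\Gamma$. The multiplier cone is built from first-order objects of the critical cone and the usual curvature term. It is strictly smaller than the limiting normal cone unless the critical cone is a subspace.
- Theorem 5.1 shows that this cone is minimal when the critical cone is semialgebraic, already for affine $F$ and $C^1$ objectives.
- Example 5.1 shows that some structure of $\Lambda$ is needed to obtain multipliers in the limiting normal cone.

The closest earlier work is that of Harder [6, 7], for smooth data and the nonnegative orthant. Using the Poincaré–Miranda theorem, he showed in [7] that one can prescribe, for each biactive index, which of the two M-multipliers may have the wrong sign. Our cones reduce to such conditions for the orthant. His proof combines the multipliers of finitely many branches, and a nonpolyhedral cone has no such finite decomposition. The refinements of M-stationarity in [8–10] use branches or directions that depend on the problem data. To our knowledge, Theorem 4.1 is new for the semidefinite and second-order cones even when the data are smooth.

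The use of Brouwer's theorem for data that are differentiable at one point goes back to Halkin [11]; see also Ioffe [12]. Continuous selections of approximating matrices are the basis of Sussmann's generalized differentials [13]. Bressan [14] showed that this method can conflict with the normal cones of nonsmooth analysis. Example 5.1 exhibits a conflict of that kind in the presence of an error bound.

## 2 Preliminaries

We write $\mathbb B_n$ for the closed unit ball, $d_S$ for the distance to $S$, $P_S$ for the projection onto a closed convex set $S$, and $K^\circ$ for the polar of a cone $K$. The contingent, regular normal and limiting normal cones [15] are $T(y;S)$, $\widehat N(y;S)$ and $N(y;S)$. The adjacent cone is

$$T^\flat(y;S):=\{w:\ d_S(y+tw)=o(t)\text{ as }t\downarrow0\}.$$

Cones contain the origin and need not be convex.

Let $f^+(\bar x;u)$ be the upper Dini derivative. A closed set $\partial f(\bar x)$ is an upper semi-regular convexificator (USRC) if $f^+(\bar x;u)\leqslant\sup_{\zeta\in\partial f(\bar x)}\langle\zeta,u\rangle$ for all $u$. A closed set of matrices $\partial F(\bar x)$ is a pseudo-Jacobian (PJ) if $\langle v,F\rangle^+(\bar x;u)\leqslant\sup_{M\in\partial F(\bar x)}\langle v,Mu\rangle$ for all $u,v$ [16].

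Throughout, $\bar x$ is a local minimizer of GOP, $\bar y:=F(\bar x)$, and the following hold.

**(H1)** $f$ is Lipschitz near $\bar x$ with constant $l$, and $\mathcal D$ is a compact convex USRC of $f$ at $\bar x$.

**(H2)** $F$ is continuous near $\bar x$, and $\mathcal A$ is a nonempty closed convex set of $m\times n$ matrices such that

$$d_{\mathcal Au}\big(F(\bar x+u)-\bar y\big)=o(\|u\|). \tag{1}$$

**Lemma 2.1**

*(i) One has $f(\bar x+u)-f(\bar x)\leqslant\max_{\zeta\in\mathcal D}\langle\zeta,u\rangle+o(\|u\|)$.*

*(ii) For continuous $F$, condition (1) holds with $\mathcal A=\operatorname{cl\,conv}\partial F(\bar x)$ in each of these cases:*

- *(a) $\partial F$ is a PJ mapping that is u.s.c. at $\bar x$, as in [1, 2];*
- *(b) $F$ is Lipschitz near $\bar x$ and $\partial F(\bar x)$ is any PJ;*
- *(c) $F$ is Fréchet differentiable at $\bar x$ and $\partial F(\bar x)=\{\nabla F(\bar x)\}$.*

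*Proof* It suffices to test the estimates along $t_ku_k$, where $t_k\downarrow0$ and the unit vectors $u_k$ converge to $u$. For a Lipschitz function, replacing $u_k$ by $u$ changes the difference quotient by $o(1)$. This gives (i).

In case (b), the same observation and separation show that each cluster point $w$ of the bounded sequence $(F(\bar x+t_ku_k)-\bar y)/t_k$ lies in $\operatorname{cl}(\mathcal Au)$. Choose $M\in\mathcal A$ with $Mu$ close to $w$ and use $Mu_k\to Mu$ to get (1).

In case (a), the mean value theorem [16, Theorem 2.2.2] gives

$$F(\bar x+u)-\bar y\in\operatorname{cl\,conv}\{Mu:\ M\in\partial F(x),\ x\in[\bar x,\bar x+u]\}.$$

For each $\varepsilon>0$ and all small $u$, this set lies in $\operatorname{cl}(\mathcal Au+\varepsilon\|u\|\mathbb B_m)$. Case (c) is immediate. □

EBCQ holds with constant $\sigma$ if $d_{F^{-1}(\Lambda)}(x)\leqslant\sigma d_\Lambda(F(x))$ for all $x$ near $\bar x$. We call $F$ semidifferentiable at $\bar x$ if $F(\bar x+u)=\bar y+F'(u)+o(\|u\|)$ with $F'$ continuous and positively homogeneous. For such $F$, the ACQ of [1] reads

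$$d_{T(\bar x;F^{-1}(\Lambda))}(u)\leqslant\sigma\, d_{T(\bar y;\Lambda)}(F'(u))\quad\text{for all }u. \tag{2}$$

We use the following hypothesis.

**(CQ)** Either EBCQ holds with constant $\sigma$, or $F$ is semidifferentiable at $\bar x$ and (2) holds.

## 3 Multiplier Rules Without Convexification

First, we introduce the property that replaces convexity of the multiplier cone.

**Definition 3.1** A *residual* of a closed cone $K\subseteq\mathbb R^m$, with constant $\gamma>0$, is a continuous map $R:\mathbb R^m\to\mathbb R^m$ such that

$$\langle R(w),w\rangle\geqslant\|R(w)\|^2\quad\text{and}\quad d_K(w)\leqslant\gamma\|R(w)\|\quad\text{for all }w. \tag{3}$$

A closed cone $\mathcal N$ *carries* $R$ if $R(\mathbb R^m)\subseteq\mathcal N$.

Three rules follow directly from (3).

- **(R1)** If $K$ is convex, then $P_{K^\circ}$ is a residual of $K$, with $\gamma=1$, carried by $K^\circ$.
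- **(R2)** A product of residuals is a residual of the product of the cones.
- **(R3)** If $L$ is invertible, then $w\mapsto\|L\|^{-2}L^\top R(Lw)$ is a residual of $L^{-1}K$, carried by $L^\top\mathcal N$.

The next lemma contains the topological step.

**Lemma 3.1** *Let $\varepsilon,\delta,r>0$. Let $g:\mathbb B_n\to\mathbb R$ and $G:\mathbb B_n\to\mathbb R^m$ be continuous, with*

$$g(u)<\max_{\zeta\in\mathcal D}\langle\zeta,u\rangle+\varepsilon,\qquad d_{\mathcal Au}(G(u))<\varepsilon\qquad(u\in\mathbb B_n). \tag{4}$$

*Let $\lambda_0:\mathbb B_n\to[0,1]$ and $\lambda:\mathbb B_n\to r\mathbb B_m$ be continuous, with $\lambda_0g+\langle\lambda,G\rangle\geqslant-\delta$ on $\mathbb B_n$. Then there are $u\in\mathbb B_n$, $\zeta\in\mathcal D$ and $M\in\mathcal A$ such that*

$$\|\lambda_0(u)\zeta+M^\top\lambda(u)\|\leqslant\eta:=\delta+(1+r)\varepsilon .$$

*Proof* Each point of $\mathbb B_n$ has a neighborhood on which a fixed pair $(\zeta,M)\in\mathcal D\times\mathcal A$ satisfies

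$$g(u)<\langle\zeta,u\rangle+\varepsilon,\qquad\|G(u)-Mu\|<\varepsilon.$$

These inequalities are convex in $(\zeta,M)$. A finite partition of unity therefore gives continuous maps $\zeta(u)\in\mathcal D$ and $M(u)\in\mathcal A$ that satisfy them on all of $\mathbb B_n$.

The continuous field $V(u):=\lambda_0(u)\zeta(u)+M(u)^\top\lambda(u)$ then satisfies $\langle V(u),u\rangle\geqslant-\eta$. If $\|V\|>\eta$ everywhere, Brouwer's theorem gives a point $u=-V(u)/\|V(u)\|$. At that point $\langle V(u),u\rangle<-\eta$, a contradiction. □

**Theorem 3.1** *Assume (H1), (H2) and (CQ). Let $K\subseteq T^\flat(\bar y;\Lambda)$ be a closed cone, and let $\mathcal N$ carry a residual of $K$ with constant $\gamma$. Then there are $\zeta\in\mathcal D$, $\lambda\in\mathcal N$ with $\|\lambda\|\leqslant l\sigma\gamma$, and sequences $\lambda_k\to\lambda$ and $M_k\in\mathcal A$ such that*

$$\zeta+M_k^\top\lambda_k\to0. \tag{5}$$

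*If $\mathcal A$ is bounded, then for some $M\in\mathcal A$,*

$$\zeta+M^\top\lambda=0. \tag{6}$$

*Proof* Put $\kappa:=l\sigma$ and fix $\varepsilon>0$. We first find continuous $g,G$ on $\mathbb B_n$ that satisfy (4) and

$$g(u)+\kappa\big(d_K(G(u))+\varepsilon\|G(u)\|\big)\geqslant0. \tag{7}$$

Suppose that EBCQ holds. Comparing $x$ with a nearest feasible point gives $f(x)+\kappa d_\Lambda(F(x))\geqslant f(\bar x)$ near $\bar x$. The functions $w\mapsto d_\Lambda(\bar y+tw)/t$ are 1-Lipschitz and tend to zero pointwise on $K$. Hence

$$d_\Lambda(\bar y+w)=o(\|w\|)\quad\text{for }w\in K. \tag{8}$$

A point of the cone $K$ nearest to $w$ has norm at most $\|w\|$. Thus $d_\Lambda(\bar y+w)\leqslant d_K(w)+\varepsilon\|w\|$ for all small $w\in\mathbb R^m$. By continuity of $F$, Lemma 2.1(i) and (1), the functions

$$g(u):=\frac{f(\bar x+tu)-f(\bar x)}t,\qquad G(u):=\frac{F(\bar x+tu)-\bar y}t \tag{9}$$

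satisfy (4) and (7) for small $t>0$.

In the other case of (CQ), take $g:=f^+(\bar x;\cdot)$ and $G:=F'$. Then (4) holds. The function $g$ is $l$-Lipschitz and nonnegative on $T(\bar x;F^{-1}(\Lambda))$. So (7) follows from (2) and $K\subseteq T(\bar y;\Lambda)$.

Now put $\rho(w):=w/\max\{\|w\|,\varepsilon\}$. By (3),

$$\langle\rho(w),w\rangle\geqslant\|w\|-\varepsilon,\qquad\gamma\langle\rho(R(w)),w\rangle\geqslant\gamma(\|R(w)\|-\varepsilon)\geqslant d_K(w)-\gamma\varepsilon .$$

Define

$$\lambda(u):=\kappa\gamma\,\rho(R(G(u)))+\kappa\varepsilon\,\rho(G(u)),\qquad r:=\kappa(\gamma+\varepsilon).$$

Then $\|\lambda\|\leqslant r$, and (7) gives $g+\langle\lambda,G\rangle\geqslant-r\varepsilon$. Lemma 3.1 with $\lambda_0\equiv1$ yields $u,\zeta,M$ such that

$$\|\zeta+M^\top\lambda(u)\|\leqslant(1+2r)\varepsilon.$$

Moreover, $\lambda(u)$ lies within $\kappa\varepsilon$ of $\mathcal N\cap\kappa\gamma\mathbb B_m$. Letting $\varepsilon\downarrow0$ along a suitable sequence gives (5). If $\mathcal A$ is bounded, a further subsequence gives (6). □

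By (R1), every closed convex subcone $K$ of the adjacent cone is admissible, with $\mathcal N=K^\circ$. In particular, Theorem 3.1 holds with the Clarke normal cone for every closed $\Lambda$.

Next, we give a Fritz John version, which needs no constraint qualification.

**Theorem 3.2** *Assume (H1) and (H2) with $\mathcal A$ bounded, and let $K$ and $\mathcal N$ be as in Theorem 3.1. Suppose that there is a Lipschitz retraction of $\mathbb R^m$ onto $\Lambda$. Then*

$$\lambda_0\zeta+M^\top\lambda=0 \tag{10}$$

*for some $\zeta\in\mathcal D$, $M\in\mathcal A$ and nonzero $(\lambda_0,\lambda)\in\mathbb R_+\times\mathcal N$.*

*Proof* Assume first that $\bar y+K\subseteq\Lambda$. Fix $\varepsilon>0$ and take $g,G$ from (9) with $t$ small. If $R(G(u))=0$, then $\bar x+tu$ is feasible, so $g(u)\geqslant0$. Hence the vector

$$\big(\max\{g(u)+\varepsilon,0\},\ R(G(u))\big)$$

never vanishes on $\mathbb B_n$. Let $(\lambda_0(u),\lambda(u))$ be its normalization. By (3), $\lambda_0g+\langle\lambda,G\rangle\geqslant-\varepsilon$. Apply Lemma 3.1 and let $\varepsilon\downarrow0$ to obtain (10). This case does not use the retraction.

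In general, let $\varrho$ be the retraction. By (8), $\varrho(\bar y+w)=\bar y+w+\|w\|e(w)$ on $K$, where $e$ is continuous on $K$ and $e(0)=0$. Extend $e$ continuously to $\mathbb R^m$ and put $\pi(w):=\bar y+w+\|w\|e(w)$. Since $\pi(K)\subseteq\Lambda$, the point $(\bar x,0)$ is a local minimizer of $f(x)$ subject to

$$(F(x)-\pi(w),\,w)\in\{0\}\times K.$$

This problem satisfies (H2) with the linear maps $(u,w)\mapsto(Mu-w,w)$, $M\in\mathcal A$. The cone $\mathbb R^m\times\mathcal N$ carries a residual of $\{0\}\times K$. The first case gives a nonzero $(\lambda_0,\mu,\lambda)$ with $\lambda_0\zeta+M^\top\mu=0$ and $\mu=\lambda\in\mathcal N$. □

**Remark 3.1** Semidifferentiability in (CQ) cannot be avoided by taking an upper limit over difference quotients in (2). Let $\Lambda=\{0\}\subseteq\mathbb R^2$, $f(x)=x_2$ and

$$F(x)=(x_1+x_2\sin\ln\|x\|,\ \|x\|^2),\qquad F(0)=0.$$

Only $0$ is feasible, and $\limsup_{t\downarrow0}\|F(tu)\|/t=|u_1|+|u_2|\geqslant\|u\|$. The matrices with rows $(1,s)$ and $(0,0)$, $|s|\leqslant1$, satisfy (1). However, (6) has no solution with $\zeta=\nabla f(0)$.

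## 4 Equilibrium Constraints

For a nonempty closed convex set $\Gamma\subseteq\mathbb R^d$, put

$$\mathcal G(\Gamma):=\{(a,b):\ a\in\Gamma,\ b\in N(a;\Gamma)\}=\{(P_\Gamma z,\ z-P_\Gamma z):\ z\in\mathbb R^d\}.$$

For a closed convex cone $C$, this is the complementarity set $\{(a,b)\in C\times C^\circ:\langle a,b\rangle=0\}$. We associate two closed cones with $C$:

$$\mathcal M(C):=\operatorname{cl}\bigcup_{z\in C}N(z;C)\times T(z;C),\qquad\mathcal M^*(C):=\{(\alpha,\beta):\ (\beta,\alpha)\in\mathcal M(C^\circ)\}.$$

The key observation is that two successive projections produce a residual with values in $\mathcal M(C)$.

**Lemma 4.1** *For every closed convex cone $C$, each of $\mathcal M(C)$ and $\mathcal M^*(C)$ carries a residual of $\mathcal G(C)$ and is contained in $N(0;\mathcal G(C))$.*

*Proof* Exchanging $a$ and $b$ maps $\mathcal G(C)$ onto $\mathcal G(C^\circ)$, so it suffices to treat $\mathcal M(C)$. Given $(a,b)$, define

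$$z:=P_Ca,\qquad p:=P_C(z+b),\qquad R(a,b):=(\alpha,\beta):=(a-z,\ p-z).$$

The map $R$ is continuous, $\alpha\in N(z;C)$ and $\beta\in T(z;C)$.

Since $\langle\alpha,z\rangle=0$, we have $\langle\alpha,a\rangle=\|\alpha\|^2$. Since $b-\beta=z+b-p\in N(p;C)$, we have $\langle b-\beta,z-p\rangle\leqslant0$, that is, $\langle\beta,b\rangle\geqslant\|\beta\|^2$. Finally, $(p,b-\beta)$ lies in $\mathcal G(C)$ and differs from $(a,b)$ by $(\alpha-\beta,\beta)$. Thus (3) holds with $\gamma=\sqrt3$.

For the inclusion, take any $z,p\in C$, $s\geqslant0$ and $\alpha\in N(z;C)$. Every $(a,b)\in\mathcal G(C)$ satisfies

$$\langle\alpha,a-z\rangle+s\langle p-z,b\rangle\leqslant s\langle a-z,b\rangle\leqslant s\|a-z\|\,\|b\|.$$

Hence $(\alpha,s(p-z))$ is a regular normal to $\mathcal G(C)$ at $(z,0)$. As $\mathcal G(C)$ is a cone, this vector belongs to $N(0;\mathcal G(C))$. Taking closures completes the proof. □

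Fix $(\bar a,\bar b)\in\mathcal G(\Gamma)$ and assume that $\Gamma$ is *$C^2$-cone reducible* at $\bar a$. This means that there are a closed convex cone $Q\subseteq\mathbb R^d$ and a local $C^2$-diffeomorphism $\Phi$ with $\Phi(\bar a)=0$ such that, near $\bar a$, one has $a\in\Gamma$ exactly when $\Phi(a)\in Q$. (The submersion in the usual definition [17] can be completed to such a diffeomorphism.) Polyhedra, second-order cones, semidefinite cones and their products have this property at every point. Every closed convex cone has it at the origin.

Define the critical cone $C$, the curvature operator $H$ and an invertible linear map $L$ by

$$C:=T(\bar a;\Gamma)\cap\bar b^\perp,\qquad H:=\nabla^2\langle\bar\mu,\Phi\rangle(\bar a),\qquad L(u,v):=(u,v-Hu),$$

where $\bar\mu:=\nabla\Phi(\bar a)^{-\top}\bar b$. The tangent cone formula below is a form of the known formula for the directional derivative of $P_\Gamma$ (see [17]). We include a proof.

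**Lemma 4.2** *The contingent and adjacent cones to $\mathcal G(\Gamma)$ at $(\bar a,\bar b)$ both equal $L^{-1}\mathcal G(C)$. Moreover,*

$$L^\top(\alpha,\beta)\in N((\bar a,\bar b);\mathcal G(\Gamma))\quad\Longrightarrow\quad\langle\alpha,\beta\rangle\leqslant0. \tag{11}$$

*Proof* Put $J:=\nabla\Phi(\bar a)$. The local $C^1$-diffeomorphism $(a,b)\mapsto(\Phi(a),\nabla\Phi(a)^{-\top}b)$ takes $\mathcal G(\Gamma)$ onto $\mathcal G(Q)$ locally and sends $(\bar a,\bar b)$ to $(0,\bar\mu)$. Its derivative there is

$$(u,v)\mapsto(Ju,\ J^{-\top}(v-Hu)).$$

Let $Q_0:=Q\cap\bar\mu^\perp=JC$ and $p_t(z):=P_Q(z+\bar\mu/t)$. Then

$$t^{-1}\big(\mathcal G(Q)-(0,\bar\mu)\big)=\{(p_t(z),\ z-p_t(z)):\ z\in\mathbb R^d\}.$$

The point $p_t(z)$ minimizes $\frac12\|u-z\|^2-\langle\bar\mu,u\rangle/t$ over $Q$, and $-\langle\bar\mu,u\rangle\geqslant0$ on $Q$. Comparison with $u=P_{Q_0}z$ shows that $p_t(z)\to P_{Q_0}z$ as $t\downarrow0$. Since the maps $p_t$ are 1-Lipschitz, both tangent cones to $\mathcal G(Q)$ at $(0,\bar\mu)$ equal $\mathcal G(Q_0)$. Pulling back gives the first assertion.

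Under the same change of variables, the normal in (11) corresponds to the limiting normal $(J^{-\top}\alpha,J\beta)$ to $\mathcal G(Q)$. Every limiting normal $(\alpha',\beta')$ to the graph of a maximal monotone mapping satisfies $\langle\alpha',\beta'\rangle\leqslant0$ [18, Theorem 2.1]. This gives (11). □

We can now state the main result. Put

$$\mathcal N_\Gamma:=L^\top\mathcal M(C)=\{(\alpha,\beta):\ (\alpha+H\beta,\beta)\in\mathcal M(C)\},\qquad\mathcal N_\Gamma^*:=L^\top\mathcal M^*(C).$$

**Theorem 4.1** *Assume (H1) and (H2). Let $\Lambda=\Lambda_0\times\mathcal G(\Gamma)$ and $\bar y=(\bar y_0,\bar a,\bar b)$, where $\Lambda_0$ and $\Gamma$ are closed and convex and $\Gamma$ is $C^2$-cone reducible at $\bar a$. Let $\mathcal N$ be either $N(\bar y_0;\Lambda_0)\times\mathcal N_\Gamma$ or $N(\bar y_0;\Lambda_0)\times\mathcal N^*_\Gamma$.*

*(i) Under (CQ), relation (5) holds for some $\zeta\in\mathcal D$, $\lambda\in\mathcal N$, $\lambda_k\to\lambda$ and $M_k\in\mathcal A$. If $\mathcal A$ is bounded, then (6) holds.*

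*(ii) If $\mathcal A$ is bounded, then (10) holds with a nonzero $(\lambda_0,\lambda)\in\mathbb R_+\times\mathcal N$, without any constraint qualification.*

*(iii) One has*

$$\mathcal N_\Gamma\cap\mathcal N_\Gamma^*=\widehat N((\bar a,\bar b);\mathcal G(\Gamma)),\qquad\mathcal N_\Gamma\cup\mathcal N_\Gamma^*\subseteq N((\bar a,\bar b);\mathcal G(\Gamma)).$$

*If $C$ is not a subspace, each of $\mathcal N_\Gamma$ and $\mathcal N^*_\Gamma$ is a proper subset of the limiting normal cone.*

*Proof* By Lemma 4.2, the adjacent cone to $\Lambda$ at $\bar y$ is $K:=T(\bar y_0;\Lambda_0)\times L^{-1}\mathcal G(C)$. By Lemma 4.1 and (R1)–(R3), $\mathcal N$ carries a residual of $K$. So (i) follows from Theorem 3.1. The map

$$(y_0,a,b)\mapsto\big(P_{\Lambda_0}y_0,\ P_\Gamma(a+b),\ a+b-P_\Gamma(a+b)\big)$$

is a Lipschitz retraction onto $\Lambda$, so (ii) follows from Theorem 3.2.

For a closed set $S$, one has $N(0;T(y;S))\subseteq N(y;S)$ [15, Proposition 6.27]. With Lemmas 4.1 and 4.2, this proves the inclusion in (iii). Taking $z=0$ in the definitions and using $N(z;C)\subseteq C^\circ$, we get

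$$C^\circ\times C\subseteq\mathcal M(C)\subseteq C^\circ\times\mathbb R^d,\qquad C^\circ\times C\subseteq\mathcal M^*(C)\subseteq\mathbb R^d\times C.$$

Thus $\mathcal M(C)\cap\mathcal M^*(C)=C^\circ\times C=\mathcal G(C)^\circ$, which gives the equality.

Taking $z$ in the relative interior of $C$ shows that $\{0\}\times\operatorname{span}C\subseteq\mathcal M(C)$. If $C$ is not a subspace, it follows that $\mathcal M(C)\not\subseteq\mathcal M^*(C)$. By symmetry, $\mathcal M^*(C)\not\subseteq\mathcal M(C)$. Hence neither $\mathcal N_\Gamma$ nor $\mathcal N_\Gamma^*$ is the whole limiting normal cone. □

Applying the theorem with both cones gives a criterion for strong stationarity.

**Corollary 4.1** *In the setting of Theorem 4.1, let $f$ and $F$ be Fréchet differentiable at $\bar x$, and let (CQ) hold. If the equation $\nabla f(\bar x)+\nabla F(\bar x)^\top\lambda=0$ has at most one solution in $N(\bar y;\Lambda)$, then it has a solution in $\widehat N(\bar y;\Lambda)$.*

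*Proof* The two multipliers given by Theorem 4.1(i) lie in $N(\bar y;\Lambda)$, so they coincide. Apply the equality in (iii). □

**Example 4.1** (*semidefinite complementarity*) Let $\Gamma$ be the cone of positive semidefinite matrices. Choose an orthonormal basis in which $\bar a+\bar b=\operatorname{diag}(\theta_i)$. Denote by $+$, $0$ and $-$ the blocks of positive, zero and negative $\theta_i$.

Let $\Phi(a)$ be $a-\bar a$, with the diagonal block complementary to $a_{++}$ replaced by the Schur complement of $a_{++}$. This is a cone reduction, $\nabla\Phi(\bar a)$ is the identity, and

$$C=\{u:\ u_{00}\succeq0,\ u_{0-}=0,\ u_{--}=0\}.$$

Also $(Hu)_{ij}=(Hu)_{ji}=-(\theta_j/\theta_i)u_{ij}$ when $\theta_i>0>\theta_j$, and the other entries of $Hu$ vanish.

At a matrix $z\succeq0$, the normals to the semidefinite cone are the $\alpha\preceq0$ with range in $\ker z$. The tangents are the $\beta$ that are positive semidefinite on $\ker z$. A suitable $z$ exists for a pair $(\alpha,\beta)$ exactly when $\alpha\preceq0$ and $\alpha\beta\alpha\succeq0$: take the projector onto $\ker\alpha$. These conditions are closed. Hence $\mathcal N_\Gamma$ is described by the linear equations

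$$\alpha_{++}=0,\quad\alpha_{+0}=0,\quad\beta_{0-}=0,\quad\beta_{--}=0,\quad\theta_i\alpha_{ij}=\theta_j\beta_{ij}\ \ (\theta_i>0>\theta_j),$$

together with

$$\alpha_{00}\preceq0,\qquad\alpha_{00}\,\beta_{00}\,\alpha_{00}\succeq0. \tag{12}$$

For $\mathcal N^*_\Gamma$, replace (12) by $\beta_{00}\succeq0$ and $\beta_{00}\alpha_{00}\beta_{00}\preceq0$. By comparison, the weaker M-stationarity condition on this block [4] involves a union over orthogonal matrices and over limits of divided difference matrices.

**Example 4.2** If $C$ is a second-order cone, then

$$\mathcal M(C)=(C^\circ\times C)\cup\{(\alpha,\beta):\ \alpha\in\operatorname{bd}C^\circ,\ \langle\alpha,\beta\rangle\leqslant0\}.$$

For $C=\mathbb R_+$ one gets $(\mathbb R_-\times\mathbb R_+)\cup(\{0\}\times\mathbb R)$. By (R2), the choice between $\mathcal M$ and $\mathcal M^*$ can be made separately in each factor of a product. For the orthant, this gives the sign-prescribed conditions of [7], now for data satisfying (H1), (H2) and (CQ).

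## 5 Sharpness

To prove minimality, we isolate single elements of $\mathcal M(C)$ by affine subspaces.

**Lemma 5.1** *Let $C\subseteq\mathbb R^d$ be a semialgebraic closed convex cone. For every $\nu$ in a dense subset of $\mathcal M(C)$, there is a subspace $W\subseteq\mathbb R^d\times\mathbb R^d$ such that*

- *(a) $\langle\alpha,\beta\rangle>0$ for all nonzero $(\alpha,\beta)\in W$;*
- *(b) $\langle\nu,y\rangle\leqslant0$ for all $y\in\mathcal G(C)\cap W^\perp$;*
- *(c) $(\nu+W)\cap\mathcal M(C)=\{\nu\}$.*

*Proof* Put $V_1:=C\cap(-C)$, $V_2:=C^\perp$, $V:=(V_1+V_2)^\perp$ and $C_0:=C\cap V$. Computing the objects attached to $C_0$ within $V$, we have

$$\mathcal G(C)=\mathcal G(C_0)+(V_1\times V_2),\qquad\mathcal M(C)=\mathcal M(C_0)+(V_2\times V_1).$$

A subspace $W\subseteq V\times V$ that works for $C_0$ and $\nu$ therefore works for $C$ and every point of $\nu+(V_2\times V_1)$. So we may assume that $C$ is pointed and has nonempty interior.

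*Choice of $\nu$.* Let

$$\mathcal M_0:=\{(\alpha,\beta):\ \alpha\in N(z;C)\text{ and }z+\beta\in\operatorname{int}C\text{ for some }z\in C\}.$$

The vectors $s(p-z)$, with $s>0$ and $p\in\operatorname{int}C$, are dense in $T(z;C)$, and $N(sz;C)=N(z;C)$. Hence $\mathcal M_0$ is a dense subset of $\mathcal M(C)$. Being semialgebraic, it is a $G_\delta$ set.

For each $x\in\mathbb R^d$, the function $\varphi_x(\alpha,\beta):=d_{C\cap\alpha^\perp}(x)$ is lower semicontinuous on the complete metric space $\mathcal M(C)$. It is therefore continuous outside a meager subset. It is also 1-Lipschitz in $x$. Applying Baire's theorem to a countable dense set of $x$, we obtain a dense set of points $\nu=(\alpha_0,\beta_0)\in\mathcal M_0$ at which every $\varphi_x$ is continuous relative to $\mathcal M(C)$. Fix such a point.

*Choice of $W$.* Put $E:=C\cap\alpha_0^\perp$ and $Y:=\operatorname{span}E$. Choose $z_0\in E$ with $z_0+\beta_0\in\operatorname{int}C$. If $E=\{0\}$, then $\nu\in C^\circ\times C$ and $W=\{0\}$ works.

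Otherwise, choose $e\in E$ and $c>0$ with $e+c(\mathbb B_d\cap Y)\subseteq E$. Define a symmetric operator on $Y$ by $Aw:=w+c^{-2}\langle w,e\rangle e$. Then $\langle Aw,w\rangle\geqslant\|w\|^2$, and

$$\langle w,e\rangle\leqslant-c\|w\|\quad\text{and}\quad-Aw\in E\qquad\text{for all }w\in Y\cap E^\circ. \tag{13}$$

For $w\neq0$, the first relation follows by pairing $w$ with $e+cw/\|w\|\in E$. For the second, write $-Aw=s(e-w/s)$ with $s=c^{-2}|\langle w,e\rangle|\geqslant\|w\|/c$.

Set $W_\varepsilon:=\{(\varepsilon w,Aw):\ w\in Y\}$. Property (a) holds for every $\varepsilon>0$. We show that (b) and (c) hold for all small $\varepsilon$.

*Property (b).* Suppose not. Then there are $\varepsilon_k\downarrow0$ and $(a_k,b_k)\in\mathcal G(C)$ with

$$\varepsilon_kP_Ya_k=-AP_Yb_k,\qquad\langle\alpha_0,a_k\rangle+\langle\beta_0,b_k\rangle>0. \tag{14}$$

Since $\langle\alpha_0,a_k\rangle\leqslant0$, we have $\langle\beta_0,b_k\rangle>0$. After scaling and passing to a subsequence, $\|b_k\|=1$ and $b_k\to b\in C^\circ$ with $\langle\beta_0,b\rangle\geqslant0$. As $\langle z_0+\beta_0,b\rangle<0$, we get $\langle z_0,b\rangle<0$. Hence $P_Yb\neq0$.

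By (14), $\|a_k\|\to\infty$, and we may assume that $a_k/\|a_k\|\to a\in C$. The inequality in (14) gives $\langle\alpha_0,a\rangle\geqslant0$, so $a\in E\subseteq Y$. The equation in (14) then gives $a=-AP_Yb/\|AP_Yb\|$. Thus $\langle a,b\rangle<0$, which contradicts $\langle a_k,b_k\rangle=0$.

*Property (c).* The definition of $\mathcal M(C)$ shows that each of its elements $(\alpha,\beta)$ satisfies

$$\alpha\in C^\circ,\qquad\langle\alpha,\beta\rangle\leqslant0,\qquad\{\alpha\}\times(\beta+C)\subseteq\mathcal M(C). \tag{15}$$

Suppose that $(\alpha,\beta):=(\alpha_0+\varepsilon w,\ \beta_0+Aw)\in\mathcal M(C)$ with $0\neq w\in Y$. Since $\alpha_0\perp Y$, the first relation in (15) gives $w\in E^\circ$, and the second gives

$$\|\varepsilon w\|^2\leqslant\varepsilon\|\beta_0\|\big(\|\alpha_0\|+\|\varepsilon w\|\big).$$

Thus $\alpha\to\alpha_0$ as $\varepsilon\downarrow0$, uniformly over all such $w$. By (13) and the third relation in (15), $(\alpha,\beta_0)\in\mathcal M(C)$.

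Now $\varphi_e$ vanishes and is continuous at $\nu$. For small $\varepsilon$, there is therefore $x\in C\cap\alpha^\perp$ with $\|x-e\|<c$. By (13),

$$0=\langle\alpha,x\rangle\leqslant\varepsilon\langle w,x\rangle\leqslant\varepsilon\|w\|\big(\|x-e\|-c\big)<0.$$

This contradiction proves (c). □

**Theorem 5.1** *Let $\Lambda=\mathcal G(\Gamma)$ and $\bar y=(\bar a,\bar b)\in\Lambda$, where the closed convex set $\Gamma$ is $C^2$-cone reducible at $\bar a$ and the critical cone $C$ is semialgebraic. For every $\bar\lambda$ in a dense subset of $\mathcal N_\Gamma$, there is a GOP with affine $F$, a $C^1$ objective $f$ and a minimizer $\bar x$ such that:*

- *$F(\bar x)=\bar y$ and EBCQ holds at $\bar x$;*
- *$\bar\lambda$ is the only $\lambda\in\mathcal N_\Gamma$ with $\nabla f(\bar x)+\nabla F(\bar x)^\top\lambda=0$.*

*Consequently, $\mathcal N_\Gamma$ cannot be replaced in Theorem 4.1(i) by any proper closed subset. The same holds for $\mathcal N_\Gamma^*$.*

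*Proof* Take $\nu$ and $W$ from Lemma 5.1 and put $\bar\lambda:=L^\top\nu$. Let $B$ be a matrix with range $L^{-1}(W^\perp)$, and set $F(x):=\bar y+Bx$ and $\bar x:=0$. Then $\ker B^\top=L^\top W$.

By (a) and (11), $\ker B^\top\cap N(\bar y;\Lambda)=\{0\}$. This condition implies metric regularity of the constraint system [15, Example 9.44], and hence EBCQ.

If $u\in T(0;F^{-1}(\Lambda))$, then $LBu\in\mathcal G(C)\cap W^\perp$ by Lemma 4.2. So (b) gives $\langle B^\top\bar\lambda,u\rangle\leqslant0$, and $B^\top\bar\lambda$ is a regular normal to the feasible set at $0$. By [15, Theorem 6.11], there is a $C^1$ function $f$ with $\nabla f(0)=-B^\top\bar\lambda$ that attains its minimum over the feasible set at $0$.

The solutions of the multiplier equation form the set $L^\top(\nu+W)$. By (c), this set meets $\mathcal N_\Gamma$ only at $\bar\lambda$. A closed subset of $\mathcal N_\Gamma$ that serves all these problems contains a dense subset of $\mathcal N_\Gamma$, so it equals $\mathcal N_\Gamma$.

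For $\mathcal N^*_\Gamma$, apply Lemma 5.1 to $C^\circ$ and exchange the two components. □

Finally, we show that for general $\Lambda$, the limiting normal cone need not contain a multiplier under (H1), (H2) and EBCQ.

**Example 5.1** Define $q:\mathbb C\to\mathbb C$ and $h:\mathbb C^2\to\mathbb R^3$ by $q(0)=0$, $h(0)=0$ and

$$q(z):=\frac{z^2}{|z|},\qquad h(z_1,z_2):=\frac{(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)}{\|(z_1,z_2)\|}.$$

Put $\psi:=(h\times\mathrm{id}_{\mathbb R})\circ(q\times\mathrm{id}_{\mathbb R^3}):\mathbb R^5\to\mathbb R^4$. Its graph $\Lambda\subseteq\mathbb R^9$ is a closed semialgebraic cone.

Both $q$ and $h$ are positively homogeneous and preserve norms. On unit spheres they are the double covering of the circle and the Hopf fibration. For both, a great-circle arc lifts from any preimage of its initial point to an arc of half its length. Hence both have the following property, which passes to the products and to $\psi$: for all $x$ and $y'$, some preimage $x'$ of $y'$ satisfies $\|x'-x\|\leqslant\|y'-y\|$, where $y$ is the image of $x$.

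Let $(\lambda_1,\lambda_2)$ be a regular normal to $\Lambda$ at $(x,\psi(x))$. Taking $y'=\psi(x)+t\lambda_2$ with $t\downarrow0$ gives $\|\lambda_2\|\leqslant\|\lambda_1\|$. Passing to limits,

$$\|\lambda_2\|\leqslant\|\lambda_1\|\quad\text{for all }(\lambda_1,\lambda_2)\in N(0;\Lambda). \tag{16}$$

The restriction $\psi:S^4\to S^3$ is a degree two map of $S^4$ followed by a map $S^4\to S^3$. Since $\pi_4(S^3)=\mathbb Z/2$ [19], it is null-homotopic. So there is a continuous $\tilde\psi:\mathbb R^5\to\mathbb R^4\setminus\{0\}$ that equals $\psi$ outside the open unit ball and has norm one inside it. Define $F:\mathbb R^5\times\mathbb R\to\mathbb R^9$ by

$$F(x,s):=\big(x,\ \psi(x)-|s|\,\tilde\psi(x/|s|)\big)\quad(s\neq0),\qquad F(x,0):=(x,0).$$

The second component has norm at most $2|s|$. Thus $F$ is continuous, and (H2) holds at the origin with the compact convex PJ

$$\mathcal A=\{(x,s)\mapsto(x,sv):\ \|v\|\leqslant2\}.$$

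The origin is the only feasible point. Since $d_\Lambda\circ F$ is continuous and positively homogeneous, EBCQ holds. For $f(x,s):=s$, equation (6) requires $\lambda_1=0$ and $1+\langle v,\lambda_2\rangle=0$. By (16), it has no solution in $N(0;\Lambda)$.

## 6 Conclusion

Under an error bound, a continuous residual of the adjacent cone yields a multiplier rule for GOP without convexification. For $C^2$-cone reducible equilibrium constraints, two projections provide such a residual. The resulting condition is sharper than M-stationarity unless the critical cone is a subspace. When the critical cone is semialgebraic, its multiplier cone is minimal among closed sets that do not depend on $f$ and $F$. We have not classified all minimal multiplier cones, and we do not know whether Theorem 5.1 holds for every critical cone.
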